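\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{alemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{axiom}{Axiom}
\newtheorem{example}{Example}

\title{Sharp Stability of Expected Utility\\ for Uniformly Random Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
For any finite number of prizes, I construct a way of sampling instances of Independence and Transitivity with the following property. If a complete Borel preference violates them with probabilities $\epsilon$ and $\tau$, then one expected utility function predicts its choice between two uniformly random lotteries with error probability at most $C(\epsilon+\sqrt{\tau})$. The constant $C$ does not depend on the number of prizes, and both exponents are optimal for this sampling scheme. Neither continuity nor a substitute for it is assumed. For every log-concave distribution of lotteries, an adapted scheme gives the same bound up to a polylogarithmic factor in the number of prizes.
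\end{abstract}

\section{Introduction}
Can finitely many choices show that a decision maker maximizes expected utility? \cite{bauch} removes one obstacle. He proves that, with $n+1$ prizes, the continuity axiom can be traded for $n$ indifferent lotteries in general position. The other obstacle remains. Independence and Transitivity have to hold without exception, whereas an experiment can at best show that they rarely fail. I prove that rare failure in a suitable experiment is enough for expected utility to be rarely wrong, and I determine the rate.

One round of the experiment consists of six comparisons among five random lotteries. Let a complete Borel preference violate Independence in a fraction $\epsilon$ of the rounds and Transitivity in a fraction $\tau$. Then it agrees with an expected utility preference on all but a fraction $C(\epsilon+\sqrt\tau)$ of uniformly drawn pairs of lotteries, where $C$ is an absolute constant. The violations may be arbitrarily large, and the preference may be nowhere continuous. In particular, $O(1/\delta)$ comparisons distinguish expected utility from every Borel weak order at distance at least $\delta$ from it, however many prizes there are. For any other log-concave distribution of lotteries, an adapted experiment achieves the same with a power of $\log n$ in place of $C$.

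The closest result in decision theory is due to \cite{chambers}. They consider continuous weak orders for which every failure of Independence between indifferent lotteries can be repaired by changing a mixing weight by less than $\epsilon$. They obtain a utility that is uniformly within $(n+1)^2\epsilon$ of an affine function. Their hypothesis and conclusion concern the size of errors, mine concern their frequency, and neither result implies the other. For weak orders that satisfy Independence exactly, \cite{hausner} gives a lexicographic representation.

Counting violations goes back to the linearity test of \cite{blr}, and appears in social choice in \cite{kalai}. The linearity test reads the values of a function, while a preference reveals only comparisons. Closer in this respect are the tests for half-spaces of \cite{mors} and \cite{mossel}, which use a number of queries polynomial in $1/\delta$; see also \cite{harms}. These tests estimate a statistic instead of exhibiting a violated axiom, and they rely on rotation invariance or on the structure of the discrete cube.

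Section \ref{sec:framework} describes the experiments and states the theorems. Section \ref{sec:relation} shows that the exponents are optimal, treats independently drawn instances, and returns to the role of indifferent lotteries. The proofs are in the appendix.

\section{Framework and Analysis}\label{sec:framework}
There are $n+1\geq3$ prizes, and $\L=\{p\in\R^{n+1}_{\geq0}\mid\sum_{i=0}^n p_i=1\}$ is the set of lotteries. A \emph{preference} is a complete binary relation $\succeq$ on $\L$ that is a Borel subset of $\L\times\L$. Write $s(p,q)=1,0,-1$ if $p\succ q$, $p\sim q$, $p\prec q$, respectively. Given a lottery $r$ and a weight $\alpha$, abbreviate
\[
\beta:=1-\alpha,\qquad p':=\alpha p+\beta r,\qquad q':=\alpha q+\beta r .
\]
The preference is not required to satisfy either of the following axioms.

\begin{axiom}[Independence, IND]
$s(p,q)=s(p',q')$ for all $p,q,r\in\L$ and $\alpha\in(0,1]$.
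\end{axiom}

\begin{axiom}[Transitivity, TRA]
The restriction of $\succeq$ to any three lotteries is transitive.
\end{axiom}

A preference that satisfies TRA is a \emph{weak order}. An \emph{experiment} is a probability distribution of $(p,q,r,z,\alpha)\in\L^4\times(0,1]$. Its violation rates are
\begin{align*}
\epsilon&:=\Pr\big(s(p,q)\neq s(p',q')\big),\\
\tau&:=\Pr\big(\succeq\text{ is intransitive on }\{p,q,z\}\text{ or on }\{p',q',z\}\big).
\end{align*}
For a distribution $\nu$ on $\L$, the distance of $\succeq$ from expected utility is the error rate of the best fitting utility index,
\[
\dist_\nu(\succeq):=\inf_{u\in\R^{n+1}}\ (\nu\otimes\nu)\big\{(p,q)\ \big|\ s(p,q)\neq\sgn(u\cdot p-u\cdot q)\big\}.
\]
A distribution is \emph{log-concave} if it has a log-concave density on the affine hull of its support. The uniform distribution on any convex set of lotteries is an example.

\begin{thm}\label{thm:main}
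There is an absolute constant $C\geq1$ such that the following holds for all $n\geq2$.
\begin{enumerate}[(i)]
\item If $\nu$ is the uniform distribution on $\L$, there is an experiment in which every preference satisfies
\[
\dist_\nu(\succeq)\leq C\,(\epsilon+\sqrt\tau).
\]
\item If $\nu$ is any log-concave distribution on $\L$, there is an experiment in which every preference satisfies
\[
\dist_\nu(\succeq)\leq (C\log n)^C\,(\epsilon+\sqrt\tau).
\]
\end{enumerate}
\end{thm}

An expected utility maximizer never produces a violation. If the distance in (i) is at least $\delta$, one round produces a violation with probability at least $\delta^2/(4C^2)$, and with probability at least $\delta/C$ for a weak order. Since $e^{-3}<0.05$, this gives a finite test.

\begin{corollary}
Let $\nu$ be uniform and $\dist_\nu(\succeq)\geq\delta>0$. Then $\lceil12C^2/\delta^2\rceil$ independent rounds exhibit a violation of IND or TRA with probability at least $0.95$. For a weak order, $\lceil3C/\delta\rceil$ rounds of two comparisons each suffice.
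\end{corollary}

The experiments are built so that $p'$ has the same distribution as $p$. Given a distribution $\rho$ on $\L$ and $\alpha\in(0,1)$, let $\mu$ be the law of $\beta\sum_{j\geq0}\alpha^jr^{(j)}$, where the $r^{(j)}$ are independent with law $\rho$. The \emph{stationary experiment} uses the weight $\alpha$ and draws $p,q,z$ from $\mu$ and $r$ from $\rho$, all independently. Then $p'$ and $q'$ have law $\mu$ as well.

The distribution $\rho$ has to be smooth on the scale on which it is spread out. Fix a Euclidean structure on the affine hull of its support, which is assumed to have positive dimension. Call $\rho$ \emph{concentrated} if $\Var_\rho g\leq1$ for all $1$-Lipschitz functions $g$. Call it \emph{$\kappa$-smooth} if its density, also written $\rho$, is $C^2$ on the whole affine hull and
\[
\int_{\rho>0}\frac{(v\cdot\nabla\rho)^2}{\rho}\leq\kappa^2|v|^2,
\qquad
\int_{\rho>0}\frac{\langle M,\nabla^2\rho\rangle^2}{\rho}\leq\kappa^4\|M\|^2
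\]
for all vectors $v$ and symmetric matrices $M$. Here $\|\cdot\|$ is the Frobenius norm. For $\kappa\geq2$, call $\rho$ \emph{$\kappa$-regular} if it is log-concave and, for some Euclidean structure, both concentrated and $\kappa$-smooth. The Dirichlet distribution with parameters $(5,\ldots,5)$ is $\kappa$-regular with $\kappa$ independent of $n$; see the proof of Lemma \ref{lem:omega}.

\begin{thm}\label{thm:stationary}
There are absolute constants $b,C$ such that the following holds. If $\rho$ is $\kappa$-regular and $0<\alpha\leq\kappa^{-b}$, then in the stationary experiment every preference satisfies
\[
\dist_\mu(\succeq)\leq C\alpha^{-9}(\epsilon+\sqrt\tau).
\]
\end{thm}

The experiment of Theorem \ref{thm:main} uses an auxiliary distribution $\omega$. For uniform $\nu$ it is the Dirichlet distribution just mentioned, and in general it is given by Lemma \ref{lem:omega}. Let $\rho$ be the law of the midpoint of independent draws from $\nu$ and $\omega$. It is $\kappa$-regular for the $\kappa$ of that lemma. Put $\alpha=\kappa^{-b}$ and toss a fair coin. On heads, run the stationary experiment. On tails, run the \emph{linking experiment}: draw $p,q$ from $\nu$, $r_1$ from $\omega$ and $r_2,z$ from $\mu$, all independently, and use the weight and common lottery
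\begin{equation}\label{eq:link}
\lambda:=\frac\beta2,\qquad r^*:=\frac{\lambda r_1+\alpha r_2}{1-\lambda}.
\end{equation}
The mixture $\lambda p+(1-\lambda)r^*=\alpha r_2+\beta\,\frac{p+r_1}{2}$ again has law $\mu$.

The proof starts from the insight of \cite{machina} that a smooth preference is locally an expected utility preference. Independence says that the preference equals its own magnification around $r$. There is no smoothness here, but averaging over $r$ supplies it, and this yields a rough linear approximation. Next, the error of any good linear approximation becomes nearly linear after averaging. It can therefore be absorbed into the utility index, which halves the error. This follows the pattern of improvement of flatness in regularity theory. Stationarity allows the step to be repeated until the error is of order $\epsilon$ outside a small set of lotteries. Finally, most lotteries in that set leave it when they are mixed with $r$, so that a self-correction argument in the spirit of \cite{blr} disposes of it. The resulting constants are large, and I have not optimized them.

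\section{Relation to other Bounds and Axioms}\label{sec:relation}
Neither term in Theorem \ref{thm:main}(i) can be replaced by one of smaller order for the experiment above. In the following examples, $n$ is fixed, $\nu$ is uniform and $t\to0$. I use two observations. Given the coin and the common lottery, the coordinates $p_1,q_1,z_1$ are independent with bounded densities, and so are $p'_1,q'_1,z_1$. Moreover, an expected utility preference is indifferent on a set of pairs of probability $0$ or $1$. A preference that is indifferent with probability $\theta\leq\frac12$ thus has distance at least $\theta$.

\begin{example}
Let $\succeq$ be represented by $\max\{p_1,t\}$, so that $\tau=0$. A violation of IND requires $p_1,q_1\leq t$ or $p'_1,q'_1\leq t$. Hence $\epsilon=O(t^2)$. The probability of indifference is of order $t^2$. The distance is therefore at least a constant multiple of $\epsilon$.
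\end{example}

\begin{example}
Let $p\succeq q$ if and only if $p_1-q_1\geq-t\,|p_2-q_2|$. This preference satisfies IND, so that $\epsilon=0$. In an intransitive triple, the three probabilities of prize $1$ lie within $2t$ of one another. Hence $\tau=O(t^2)$. The probability of indifference is of order $t$. The distance is therefore at least a constant multiple of $\sqrt\tau$.
\end{example}

The same square root governs the distance of a tournament from transitivity \citep{fox}.

One may prefer to sample IND without any design, by drawing its variables independently. For weak orders and regular distributions this also works, although I obtain a weaker rate.

\begin{proposition}\label{prop:iid}
Let $\mu$ be $\kappa$-regular. Draw $p,q,r$ from $\mu$ and $\alpha$ uniformly from $(0,1]$, all independently. Then every weak order satisfies $\dist_\mu(\succeq)\leq\kappa^C\epsilon^{1/6}$, where $C$ is an absolute constant.
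\end{proposition}

I do not know whether the linear rate holds in this experiment. The proposition also does not cover the uniform distribution, whose density jumps at the boundary of $\L$.

Finally, Theorem \ref{thm:main} locates the role of the Indifferent Points axiom of \cite{bauch}. A lexicographic ordering has $\epsilon=\tau=0$. It has no expected utility representation, but it differs from its leading component only on a null set of pairs. Indifferent Points, like continuity, serves to settle these pairs. It is needed for an exact representation. For predicting choices between random lotteries it can be dropped, even if the other axioms hold only with high probability.

\appendix
\section{Proofs}
\renewcommand{\thealemma}{\Alph{section}\arabic{alemma}}

Identify the affine hull of the support of $\rho$, with its Euclidean structure, with $\R^d$. This preserves mixtures, and every affine function on $\R^d$ is the restriction of an expected utility function. The letters $c,C$ denote positive absolute constants, and $K$ denotes a number between $1$ and $\kappa^C$. Their values may change from line to line. Throughout, $\alpha\leq\kappa^{-b}$. Since $\kappa\geq2$, a large $b$ ensures each of the finitely many inequalities of the form $K\alpha^c\leq1$ used below.

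I use the following theorem of \cite{milman}. Under a concentrated log-concave distribution, every Lipschitz function $g$ satisfies
\begin{gather}
\Var g\leq C\,\E|\nabla g|^2,\label{eq:poincare}\\
\E|g-\med g|\leq C\,\E|\nabla g|,\label{eq:cheeger}\\
\Pr(g-\E g>t)\leq Ce^{-ct/\mathrm{Lip}(g)}\quad(t>0).\label{eq:tails}
\end{gather}
I also use four standard facts.
\begin{itemize}
\item Log-concavity is preserved by affine maps, independent sums and weak limits.
\item A finite or countable convex combination of independent concentrated vectors is concentrated, by the Efron--Stein inequality.
\item If $r$ is log-concave and $\kappa$-smooth, then $\theta r$ plus any independent bounded vector is $\kappa/\theta$-smooth for $\theta>0$, by the Cauchy--Schwarz inequality.
\item For such $r$, with density $\rho$, and a unit vector $v$, the density of $v\cdot r$ is at most $\int|v\cdot\nabla\rho|\leq\kappa$.
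\end{itemize}
In particular, the stationary law $\mu$ is log-concave, concentrated and $2\kappa$-smooth.

The first three lemmata use only these three properties of $\mu$, and not stationarity. The lotteries $p,q$ have law $\mu$, the lottery $r$ has law $\rho$, and they are independent. For a fixed point $x$, write $x':=\alpha x+\beta r$ and
\[
Tf(x):=\E f(x').
\]
Functions are extended by zero where they are not defined. Put $\eta:=\alpha^{3/2}$.

\begin{alemma}\label{lem:average}
Let $f$ be bounded and Borel, and put $m^2:=\E f(p')^2$, $m\geq0$.
\begin{enumerate}[(a)]
\item $\Var Tf(p)\leq K\alpha^2m^2$.
\item $Tf(x)=a+\alpha w\cdot x+g(x)$, where $a\in\R$, $|w|\leq Km$ and $\E g(p)^2\leq K\alpha^4m^2$.
\item If $\Pr(p'\in B)\leq\eta$, then $\mu\{T\one_B>4\eta\}\leq\alpha^2$.
\end{enumerate}
\end{alemma}
\begin{proof}
We have $Tf(x)=\int f(y)\rho_\beta(y-\alpha x)\,dy$, where the density $\rho_\beta$ of $\beta r$ is $2\kappa$-smooth. Differentiation and the Cauchy--Schwarz inequality give
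\begin{equation}\label{eq:derivatives}
|\nabla Tf|\leq2\kappa\alpha\sqrt{T(f^2)},\qquad
\|\nabla^2Tf\|\leq4\kappa^2\alpha^2\sqrt{T(f^2)}.
\end{equation}
As $\E\,T(f^2)(p)=m^2$, (a) follows from \eqref{eq:poincare}.

For (b), put $\alpha w:=\E\nabla Tf(p)$. Applying \eqref{eq:poincare} to each partial derivative and summing yields $\E|\nabla Tf(p)-\alpha w|^2\leq K\alpha^4m^2$. Now apply \eqref{eq:poincare} to $Tf(x)-\alpha w\cdot x$.

For (c), \eqref{eq:derivatives} shows that $\sqrt{T\one_B}$ is $\kappa\alpha$-Lipschitz. Its mean is at most $\sqrt\eta$. By \eqref{eq:tails}, it exceeds $2\sqrt\eta$ with probability at most $C\exp(-c\alpha^{-1/4}/\kappa)\leq C\exp(-\alpha^{-1/8})\leq\alpha^2$.
\end{proof}

\begin{alemma}\label{lem:iso}
Let $A$ be a Borel set and $\pi:=\Pr(p'\in A\mid r)$. For $0\leq a_1<a_2\leq1$,
\[
\Pr(a_1<\pi<a_2)\geq\frac{\alpha(a_2-a_1)}{K}\min\{\Pr(\pi\leq a_1),\Pr(\pi\geq a_2)\}.
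\]
\end{alemma}
\begin{proof}
Since $\alpha p$ is $2\kappa/\alpha$-smooth, $\pi$ is a $2\kappa/\alpha$-Lipschitz function of $r$. Let $g$ be $\pi$ truncated to $[a_1,a_2]$. Its gradient vanishes almost everywhere outside $\{a_1<\pi<a_2\}$, and $\E|g-\med g|$ is at least $a_2-a_1$ times the displayed minimum. Apply \eqref{eq:cheeger} under $\rho$.
\end{proof}

The next lemma provides the first, rough linear approximation.

\begin{alemma}\label{lem:first}
Let $\succeq$ be a preference and $A$ a Borel set with
\[
\tfrac1{50}\leq\Pr(p'\in A)\leq\tfrac{49}{50},\qquad
\Pr(p\succeq q,\ p'\notin A,\ q'\in A)\leq\alpha^2.
\]
Put $\psi(x,y):=\Pr(x'\notin A,\ y'\in A)$. There are a vector $w$ with $1/K\leq|w|\leq K$ and a function $g$ with $\E g(p)^2\leq K\alpha^4$ such that, for all $x,y$,
\begin{equation}\label{eq:first}
\alpha w\cdot(y-x)\leq\psi(x,y)+g(x)-g(y).
\end{equation}
\end{alemma}
\begin{proof}
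Decompose $H:=T\one_A$ as in Lemma \ref{lem:average}(b). Then \eqref{eq:first} follows from $H(y)-H(x)\leq\psi(x,y)$. It remains to bound $|w|$ from below.

Let $\pi$ be as in Lemma \ref{lem:iso}. The bounds on $\E\pi$ show that the events $\pi>\frac1{100}$ and $\pi<\frac{99}{100}$ each have probability at least $\frac1{100}$. Either their intersection has probability at least $\frac1{200}$, or both of their complements do. In the second case Lemma \ref{lem:iso} applies. So in both cases the intersection has probability at least $\alpha/K$, and
\[
\E|\one_A(p')-\one_A(q')|=2\,\E\pi(1-\pi)\geq\alpha/K.
\]
For all $x,y$, we have $\E|\one_A(x')-\one_A(y')|=H(x)-H(y)+2\psi(x,y)$. Use this with each pair ordered so that $x\succeq y$. It follows that
\[
\alpha/K\leq\E|H(p)-H(q)|+4\alpha^2\leq2\alpha|w|+K\alpha^2.
\]
Hence $|w|\geq1/K$.
\end{proof}

The following one-dimensional estimate says that mixing does not compress ranks too much, even in the tails.

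\begin{alemma}\label{lem:spread}
Let $X,Y$ be independent real random variables with log-concave densities $f_X,f_Y$. Suppose that $f_X\leq\Lambda$, where $\Lambda\geq1$, and $\Var Y\leq1$. There is an interval $I$ with $\Pr(Y\in I)=\frac9{10}$ such that the distribution functions satisfy
\[
|F_{X+Y}(x_1+y)-F_{X+Y}(x_2+y)|\geq\frac c\Lambda\,|F_X(x_1)-F_X(x_2)|
\]
for all $y\in I$ and $x_1,x_2\in\R$.
\end{alemma}
\begin{proof}
For a log-concave density $f$, the function $f\circ F^{-1}$ is concave on $(0,1)$ \citep{bobkov}. Thus $f\geq(\sup f)\min\{F,1-F\}$.

Let $I:=\{\frac1{20}\leq F_Y\leq\frac{19}{20}\}$ and $S:=\sup f_Y$. The variance bound gives $S\geq c$. If $y\in I$ and $|t|\leq1/(40S)$, then $F_Y(y-t)\in[\frac1{40},\frac{39}{40}]$, so that $f_Y(y-t)\geq S/40$.

For any $x$, the set $\{f_X\geq f_X(x)/4\}$ is an interval that contains $x$ and the interquartile interval of $X$. Its length is thus at least $1/(2\Lambda)$. Consequently,
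\[
f_{X+Y}(x+y)=\int f_X(x+t)f_Y(y-t)\,dt
\geq\frac{f_X(x)S}{160}\min\Big\{\frac1{2\Lambda},\frac1{40S}\Big\}
\geq\frac c\Lambda f_X(x).
\]
Integrate over $x$.
\end{proof}

From now on $\mu$ is stationary, except in the proof of Proposition \ref{prop:iid}. Given a Borel function $h$ and a unit vector $v$, call a pair of lotteries \emph{inverted} if it can be labeled $x,y$ so that $v\cdot x<v\cdot y$ and $h(x)\geq h(y)$. Put
\[
F(x):=\Pr(v\cdot p\leq v\cdot x),\qquad
e(x):=\Pr(\{x,p\}\text{ is inverted}),\qquad
\delta:=\E e(q).
\]
Then $F(p)$ is uniform on $[0,1]$. If $\{x,y\}$ is inverted, every $z$ with $v\cdot z$ strictly between $v\cdot x$ and $v\cdot y$ forms an inverted pair with $x$ or with $y$. Therefore,
\begin{equation}\label{eq:gauge}
\{x,y\}\text{ inverted}\quad\Longrightarrow\quad|F(x)-F(y)|\leq e(x)+e(y).
\end{equation}
The next lemma is the core of the argument.

\begin{alemma}\label{lem:core}
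Let $h\colon\L\to\R$ be Borel with finitely many values, and let $\epsilon_0>0$ satisfy
\[
\Pr\big(h(p)\geq h(q),\ h(p')<h(q')\big)\leq\epsilon_0.
\]
Then at least one of the following holds:
\begin{enumerate}[(i)]
\item Some level set of $h$ has $\mu$-measure at least $1-\alpha^{-9}\epsilon_0$.
\item There is a unit vector $v$ for which $\delta\leq\alpha^{-9}\epsilon_0$.
\end{enumerate}
\end{alemma}
\begin{proof}
We may assume $\epsilon_0\leq\alpha^7$. Put
\[
\varphi(x,y):=\one_{\{h(x)\geq h(y)\}}\Pr\big(h(x')<h(y')\big),
\]
so that $\E\varphi(p,q)\leq\epsilon_0$.

\medskip\noindent\emph{Step 1: A dominant level set.}
Suppose that the complement $B$ of some level set has measure $\theta\leq\frac1{25}$. The event
\[
\mathcal E:=\{p\notin B,\ q\notin B,\ p'\in B,\ q'\notin B\}
\]
implies $h(p)=h(q)$ and $h(p')\neq h(q')$. Hence $\Pr(\mathcal E)\leq2\epsilon_0$. Let $\pi:=\Pr(p'\in B\mid r)$. By stationarity, $\E\pi=\theta$.

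Assume first that $\E[\pi\one_{\{\pi\leq1/4\}}]\geq\theta/2$. Then $\Pr(p'\in B,\,q'\notin B)=\E\pi(1-\pi)\geq3\theta/8$. Independence of $q$ and $p'$ gives $\Pr(q\in B,\,p'\in B)=\theta^2$. Lemma \ref{lem:average}(a) gives
\[
\Pr(p\in B,\,p'\in B)=\E[\one_B(p)\,T\one_B(p)]\leq\theta^2+K\alpha\theta.
\]
Thus $\Pr(\mathcal E)\geq(\frac38-\frac2{25}-K\alpha)\theta\geq\theta/4$.

Otherwise $\Pr(\pi\geq\frac14)\geq\theta/2$. Also $\Pr(\pi\leq\frac18)\geq\frac12$ by Markov's inequality. By Lemma \ref{lem:iso}, the event $\frac18<\pi<\frac14$ has probability at least $\alpha\theta/K$. On this event, $\Pr(\mathcal E\mid r)\geq(\frac18-\frac1{25})(\frac34-\frac1{25})$.

In both cases $\theta\leq K\epsilon_0/\alpha$, which gives (i). So assume from now on that every level set has measure less than $\frac{24}{25}$. Then some set $A=\{h>t\}$ has measure in $[\frac1{50},\frac{49}{50}]$.

\medskip\noindent\emph{Step 2: From most pairs to most points.}
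Call $u\in\R^d$ a \emph{ruler} if there is a Borel set $G$ of lotteries with $\mu(G)\geq1-\eta$ such that
\[
x,y\in G,\quad h(x)\geq h(y)\quad\Longrightarrow\quad u\cdot(y-x)\leq1.
\]
The longer a ruler, the more precisely it describes $h$. I claim that $u$ is a ruler whenever $1\leq|u|\leq\alpha^6/\epsilon_0$ and there is a Borel set $G_0$ with $\mu(G_0)\geq1-\eta/2$ and
\begin{equation}\label{eq:preruler}
x,y\in G_0,\quad h(x)\geq h(y),\quad\varphi(x,y)\leq\eta
\quad\Longrightarrow\quad u\cdot(y-x)\leq\tfrac12.
\end{equation}

To see this, cut $\R^d$ into the slabs $\{j/2\leq u\cdot x<(j+1)/2\}$, $j\in\mathbb Z$, and let $S(x)$ be the slab of $x$. As $\Var(u\cdot p)\leq|u|^2$, Chebyshev's inequality provides at most $J:=14|u|/\sqrt\eta$ slabs of total measure at least $1-\eta/8$. Put $\chi:=\eta/(8J)$. Let $G$ consist of those $x\in G_0$ in these slabs for which
\[
\mu\{z\mid\varphi(x,z)>\eta\}<\chi
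\qquad\text{and}\qquad
\mu\{z\in G_0\cap S(x)\mid h(z)\leq h(x)\}\geq\chi.
\]
By Markov's inequality, the first condition removes a set of measure at most
\[
\epsilon_0/(\eta\chi)=112\,|u|\,\epsilon_0\,\eta^{-5/2}\leq112\,\alpha^{9/4}\leq\eta/8.
\]
The second condition removes less than $\chi$ from each slab, as one sees by considering the highest value of $h$ among the points where it fails. Hence $\mu(G)\geq1-\eta$.

Now let $x,y\in G$ and $h(x)\geq h(y)$. The first condition for $x$ and the second for $y$ yield a point $z\in G_0\cap S(y)$ with $h(z)\leq h(y)$ and $\varphi(x,z)\leq\eta$. Then $u\cdot(z-x)\leq\frac12$ by \eqref{eq:preruler}, and $u\cdot(y-z)\leq\frac12$. This proves the claim.

\medskip\noindent\emph{Step 3: A first ruler.}
Apply Lemma \ref{lem:first} to $A$ and the weak order represented by $h$. This is possible because $\psi(x,y)\leq\varphi(x,y)$ whenever $h(x)\geq h(y)$. Put
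\[
u:=\alpha^{-1/8}w,\qquad G_0:=\{|g|\leq\alpha^{9/8}/8\}.
\]
The complement of $G_0$ has measure at most $K\alpha^{7/4}\leq\eta/2$. For $x,y$ as in \eqref{eq:preruler}, inequality \eqref{eq:first} gives $u\cdot(y-x)\leq\alpha^{3/8}+\frac14\leq\frac12$. Finally, $\alpha^{-1/16}\leq|u|\leq\alpha^{-1}\leq\alpha^6/\epsilon_0$. By Step 2, $u$ is a ruler.

\medskip\noindent\emph{Step 4: Doubling a ruler.}
Let $u$ be a ruler with set $G$ and $\alpha^{-1/16}\leq|u|\leq\alpha^7/\epsilon_0$. For $x\in G$ define
\[
V(x):=\sup\{u\cdot y\mid y\in G,\ h(y)\leq h(x)\},\qquad f(x):=V(x)-u\cdot x,
\]
and let $f:=0$ outside $G$. Then $V$ is a nondecreasing function of $h$, and $0\leq f\leq1$. Write $Tf(x)=a+\alpha w\cdot x+g(x)$ as in Lemma \ref{lem:average}(b), with new $w$ and $g$. Put
\[
G_0:=\{T\one_{G^c}\leq4\eta\}\cap\{|g|\leq\alpha/50\}.
\]
By stationarity, $\Pr(p'\notin G)\leq\eta$. So Lemma \ref{lem:average}(b) and (c) bound the measure of the complement of $G_0$ by $K\alpha^2\leq\eta/2$.

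Take $x,y\in G_0$ with $h(x)\geq h(y)$ and $\varphi(x,y)\leq\eta$. With probability at least $1-9\eta$, we have $x',y'\in G$ and $h(x')\geq h(y')$. On this event $V(x')\geq V(y')$, that is,
\[
f(x')-f(y')-\alpha u\cdot(y-x)\geq0.
\]
In particular, the constant $\alpha u\cdot(y-x)$ is at most $1$. Hence the left-hand side is at least $-2$ for every $r$. Taking expectations,
\[
\alpha u\cdot(y-x)\leq Tf(x)-Tf(y)+18\eta\leq-\alpha w\cdot(y-x)+\alpha/25+18\eta.
\]
Thus $(u+w)\cdot(y-x)\leq\frac18$, and $u^*:=4(u+w)$ satisfies \eqref{eq:preruler}. Since $|w|\leq K\leq|u|/2$, we have $2|u|\leq|u^*|\leq6|u|\leq\alpha^6/\epsilon_0$. By Step 2, $u^*$ is a ruler.

The allowance $\eta$ is the same before and after this step. Repeating it, we arrive at a ruler $u$ with $|u|>\alpha^7/\epsilon_0$.

\medskip\noindent\emph{Step 5: The remaining lotteries.}
Let $G$ be the set of this ruler, and define $F,e,\delta$ for $v:=u/|u|$. We may assume $\delta>0$. Call $x$ \emph{exceptional} if $T\one_{G^c}(x)>4\eta$. The exceptional points have measure at most $\alpha^2$. Put
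\[
Q(x):=\min\big\{t\geq0\ \big|\ \Pr(e(x')>t)\leq\tfrac1{10}\big\},\qquad
R(x):=\max\{Q(x)-20\delta,0\}.
\]
We have $Q(x)>t$ if and only if $T\one_{\{e>t\}}(x)>\frac1{10}$. For $t\geq20\delta$, this function has mean $\mu\{e>t\}\leq\frac1{20}$. Lemma \ref{lem:average}(a) and Chebyshev's inequality then give $\mu\{Q>t\}\leq K\alpha^2\mu\{e>t\}$. Integrating over $t\geq20\delta$,
\begin{equation}\label{eq:R}
\E R(p)\leq K\alpha^2\delta.
\end{equation}

Consider the ordered pairs $(x,y)$ with $v\cdot x<v\cdot y$ and $h(x)\geq h(y)$. They have total probability $\delta/2$. Those with $\varphi(x,y)>\frac1{10}$ contribute at most $10\epsilon_0$. Assume thus $\varphi(x,y)\leq\frac1{10}$.

Suppose that neither point is exceptional. Then some $r$ satisfies $x',y'\in G$ and $h(x')\geq h(y')$. Hence $0<v\cdot(y-x)\leq1/(\alpha|u|)\leq\alpha^{-8}\epsilon_0$. The density of $v\cdot p$ is at most $K$, so these pairs contribute at most $K\alpha^{-8}\epsilon_0$.

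Suppose that one of the points is exceptional. Apply Lemma \ref{lem:spread} to $X=\alpha v\cdot p$ and $Y=\beta v\cdot r$, whose sum has the law of $v\cdot p$. With probability at least $\frac9{10}$ over $r$, it gives $|F(x')-F(y')|\geq(\alpha/K)|F(x)-F(y)|$. Each of the events $h(x')\geq h(y')$, $e(x')\leq Q(x)$ and $e(y')\leq Q(y)$ also has probability at least $\frac9{10}$. So some $r$ satisfies all four. The pair $\{x',y'\}$ is then inverted, and \eqref{eq:gauge} yields
\[
|F(x)-F(y)|\leq\frac K\alpha\max\{\delta,R(x),R(y)\}.
\]
Recall that $F(p)$ is uniform. The pairs with an exceptional member and $|F(x)-F(y)|\leq K\delta/\alpha$ thus have probability at most $K\alpha\delta$. By \eqref{eq:R}, the same bound holds for the pairs with $|F(x)-F(y)|\leq KR(x)/\alpha$, and likewise with $R(y)$.

Altogether, $\delta/2\leq K\alpha^{-8}\epsilon_0+K\alpha\delta$. As $K\alpha\leq\frac14$, this gives (ii).
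\end{proof}

To pass from a preference to a function $h$, I compare each lottery with a few random reference lotteries. Random pivots are a familiar device in ranking problems; see \cite{ailon}. For any distribution $\sigma$ on $\L$, let $D(x,y):=\sigma\{z\mid s(x,z)\neq s(y,z)\}$. Then
\begin{equation}\label{eq:ball}
\sigma\{y\mid x\succ y,\ D(x,y)\leq t\}\leq2t\qquad\text{for all }x\in\L,\ t\geq0.
\end{equation}
Indeed, call this set $Y$. For $y,z\in Y$, we have $s(x,y)=s(x,z)=1$, while $s(y,z)$ and $s(z,y)$ are not both $1$. So $s(y,z)\neq s(x,z)$ or $s(z,y)\neq s(x,y)$. Integrating over $Y\times Y$ gives $\sigma(Y)^2\leq2t\,\sigma(Y)$.

\begin{alemma}\label{lem:pivot}
Let $p,q$ be independent with law $\mu$, and let $(p',q')$ and $(p'',q'')$ be any random pairs of lotteries. Suppose that each of the three pairs, together with an independent draw from $\mu$, forms an intransitive triple with probability at most $\tau_0\in(0,1]$. Then there is a Borel function $h$ with finitely many values such that
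\begin{align*}
\xi:={}&\Pr\big(s(p,q)\neq\sgn(h(p)-h(q))\big)+\Pr\big(p'\succeq q',\ h(p')<h(q')\big)\\
&+\Pr\big(p''\succeq q'',\ h(p'')<h(q'')\big)\ \leq\ 10\sqrt{\tau_0}.
\end{align*}
\end{alemma}
\begin{proof}
Let $k:=\lceil\tau_0^{-1/2}\rceil$. Draw $z_1,\ldots,z_k$ independently from $\mu$, and put $h(x):=\sum_js(x,z_j)$. Suppose that all triples $\{x,y,z_j\}$ are transitive and $x\succeq y$. Then $s(x,z_j)\geq s(y,z_j)$ for all $j$. So $h(x)\geq h(y)$, with equality only if $s(x,z_j)=s(y,z_j)$ for all $j$.

By \eqref{eq:ball} with $\sigma=\mu$, the probability that $p\succ q$ and $s(p,z_j)=s(q,z_j)$ for all $j$ is
\[
\E\big[\one_{\{p\succ q\}}(1-D(p,q))^k\big]\leq\int_0^12t\,k(1-t)^{k-1}\,dt=\frac2{k+1}.
\]
The same holds for $q\succ p$. Hence the mean of $\xi$ over $z_1,\ldots,z_k$ is at most $3k\tau_0+4/k\leq10\sqrt{\tau_0}$. Fix a realization that does at least as well.
\end{proof}

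\begin{proof}[Proof of Theorem \ref{thm:stationary}]
Apply Lemma \ref{lem:pivot} with $(p'',q'')=(p',q')$ and any $\tau_0\in(0,1]$ with $\tau_0\geq\tau$. The resulting $h$ satisfies the hypothesis of Lemma \ref{lem:core} with $\epsilon_0:=\epsilon+10\sqrt{\tau_0}$. In case (i), a constant utility index errs with probability at most $\xi+2\alpha^{-9}\epsilon_0$. In case (ii), the function $x\mapsto v\cdot x$ errs with probability at most $\xi+\alpha^{-9}\epsilon_0$. Take the infimum over $\tau_0$.
\end{proof}

It remains to construct $\omega$ and to transfer the conclusion from $\mu$ to $\nu$.

\begin{alemma}\label{lem:omega}
Let $\nu$ be a log-concave distribution on $\L$ that is not a point mass, and let $E$ be the affine hull of its support. There are a Euclidean structure on $E$, a log-concave distribution $\omega$ on $\L\cap E$ and a number $2\leq\kappa\leq C\log n$ with the following properties. Both $\nu$ and $\omega$ are concentrated, $\omega$ has a $\kappa/2$-smooth density on $E$, and the marginal of $\nu$ in any unit direction has density at most $\kappa$. If $\nu$ is uniform on $\L$, one can take $\kappa\leq C$ and let $\omega$ be Dirichlet with parameters $(5,\ldots,5)$.
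\end{alemma}
\begin{proof}
Put $N:=n+1$. I use that a log-concave density on $\R$ is at most $C$ divided by its standard deviation.

\emph{The uniform distribution.} Start with the standard Euclidean structure. For $a\in\{1,5\}$, let $\Gamma$ have $N$ independent Gamma$(a)$ coordinates with sum $S$. Then $x:=\Gamma/S$ is independent of $S$. It has law $\nu$ for $a=1$ and law $\omega$ for $a=5$.

If $g$ is $1$-Lipschitz on $E$, the gradient of $\Gamma\mapsto g(\Gamma/S)$ has squared length at most $(1+N|x|^2)/S^2$. Moreover,
\[
\E\,N|x|^2\leq2,\qquad \E S^{-2}=\frac1{(aN-1)(aN-2)}.
\]
The Gamma$(a)$ law satisfies a Poincar\'e inequality, and its constant is preserved under products. Hence $\Var g(x)\leq C/N^2$.

The density of $\omega$ is proportional to $\prod_i\max\{x_i,0\}^4$, so it is log-concave and $C^2$ on $E$. Let $\phi$ be the Gamma$(5)$ density and $\Phi:=\phi^{\otimes N}$. For vectors $v$ and symmetric matrices $M$ tangent to $E$,
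\[
\frac{v\cdot\nabla\Phi}{\Phi}(\Gamma)=\frac1S\,\frac{v\cdot\nabla\omega}{\omega}(x),\qquad
\frac{\langle M,\nabla^2\Phi\rangle}{\Phi}(\Gamma)=\frac1{S^2}\,\frac{\langle M,\nabla^2\omega\rangle}{\omega}(x).
\]
The functions $\phi'/\phi$ and $\phi''/\phi$ have mean zero and finite variance under $\phi$. So the variables $\partial_i\Phi/\Phi$ are mutually orthogonal, as are the variables $\partial_i\partial_j\Phi/\Phi$ with $i\leq j$. The left-hand sides thus have second moments at most $C|v|^2$ and $C\|M\|^2$. Since $\E S^{-2j}\geq(5N)^{-2j}$ for $j=1,2$, the distribution $\omega$ is $CN$-smooth.

Under $\nu$, every unit direction tangent to $E$ has variance $1/(N(N+1))$. Multiplying all lengths by $cN$ now gives the claim.

\emph{The general case.} Choose affine coordinates $y\in\R^d$ on $E$ in which $\nu$ has mean zero and identity covariance. By \cite{klartag}, such a log-concave distribution satisfies $\Var_\nu g\leq C\log N$ for all $1$-Lipschitz $g$.

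Each prize probability either vanishes on $E$ or has the form $m_i(1+a_i\cdot y)$ with $m_i>0$. Here $|a_i|\leq1$, because the standard deviation of a nonnegative log-concave variable is at most its mean. Fix a log-concave $C^2$ function $\zeta\colon\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\gamma$ be the centered Gaussian density with covariance $\varsigma^2I$, where $\varsigma^{-2}:=200\log N$. Put
\[
Z(y):=\prod_i\zeta(a_i\cdot y),\qquad W:=Z^4,\qquad \omega:=W\gamma\Big/\int W\gamma.
\]
Then $\omega$ is log-concave, $C^2$ and supported in $\L$. The set $O:=\{\max_i|a_i\cdot y|>\frac12\}$ satisfies $\gamma(O)\leq2N^{-24}$, and $W=1$ outside $O$. Thus $\int W\gamma\geq\frac12$ and $\omega\leq2\gamma$. In particular, $\Var_\omega g\leq2\varsigma^2$ for $1$-Lipschitz $g$.

From $|\nabla Z|\leq CN\one_O$ and $\|\nabla^2Z\|\leq CN^2\one_O$ we get
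\[
|\nabla W|^2\leq CN^2W\one_O,\qquad\|\nabla^2W\|^2\leq CN^4W\one_O.
\]
The Gaussian itself is $C/\varsigma$-smooth and satisfies $\int|My|^4\gamma\leq3\varsigma^4\|M\|^4$. By the product rule and the Cauchy--Schwarz inequality, the two smoothness integrals of $\omega$ are therefore at most
\[
C\big(\varsigma^{-2}+N^2\gamma(O)\big)|v|^2
\quad\text{and}\quad
C\big(\varsigma^{-4}+N^2\varsigma^{-2}\gamma(O)^{1/2}+N^4\gamma(O)\big)\|M\|^2.
\]
So $\omega$ is $C\sqrt{\log N}$-smooth. Dividing all lengths by $C\sqrt{\log N}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\nu$ is a point mass, the distance is zero. Otherwise take $\omega$ and $\kappa$ from Lemma \ref{lem:omega}. The midpoint law $\rho$ is then $\kappa$-regular. Consider the experiment of Section \ref{sec:framework} with $\alpha=\kappa^{-b}$. Each of its two parts has violation rates at most $2\epsilon$ and $2\tau$.

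Write $p,q,p',q'$ for the lotteries of the stationary part. Write $\bar p,\bar q$ for the draws from $\nu$ in the linking part, and $p'',q''$ for their mixtures with $r^*$ from \eqref{eq:link}. Take any $\tau_0\in(0,1]$ with $\tau_0\geq\min\{1,2\tau\}$, and let $h$ and $\xi$ be given by Lemma \ref{lem:pivot}. Lemma \ref{lem:core} applies with $\epsilon_0:=2\epsilon+10\sqrt{\tau_0}$.

In case (i), $\Pr(p\not\sim q)\leq\xi+2\alpha^{-9}\epsilon_0$. The pairs $(p'',z)$ and $(q'',z)$ have the same law as $(p,q)$. If both are indifferent and $\{p'',q'',z\}$ is transitive, then $p''\sim q''$. Hence
\[
\dist_\nu(\succeq)\leq\Pr(\bar p\not\sim\bar q)\leq2\epsilon+\tau_0+2\Pr(p\not\sim q)\leq C\alpha^{-9}\epsilon_0.
\]

In case (ii), let $\mathcal E:=\{v\cdot\bar p<v\cdot\bar q,\ \bar p\succeq\bar q\}$, so that $\dist_\nu(\succeq)\leq2\Pr(\mathcal E)$. Put $\bar F(x):=\Pr(v\cdot\bar p\leq v\cdot x)$. Apply Lemma \ref{lem:spread} to $X=\lambda v\cdot\bar p$ and $Y=(1-\lambda)v\cdot r^*$. The density of $X$ is at most $4\kappa$, and $X+Y$ has the law of $v\cdot p$. We obtain an event $\mathcal I$ of probability $\frac9{10}$, independent of $(\bar p,\bar q)$, on which
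\[
|\bar F(\bar p)-\bar F(\bar q)|\leq K\,|F(p'')-F(q'')|.
\]
Outside an event of probability at most $2\epsilon+\xi\leq\epsilon_0$, the event $\mathcal E$ implies $h(p'')\geq h(q'')$, so that $\{p'',q''\}$ is inverted. By \eqref{eq:gauge} and symmetry,
\[
\tfrac9{10}\Pr(\mathcal E)=\Pr(\mathcal E\cap\mathcal I)
\leq\epsilon_0+2\Pr\big(|\bar F(\bar p)-\bar F(\bar q)|\leq Ke(p'')\big)
\leq\epsilon_0+K\delta.
\]
The last step uses that $\bar F(\bar q)$ is uniform and independent of $(\bar p,p'')$, and that $p''$ has law $\mu$.

In both cases $\dist_\nu(\succeq)\leq K\alpha^{-9}\epsilon_0$. Taking the infimum over $\tau_0$ gives $\dist_\nu(\succeq)\leq\kappa^C(\epsilon+\sqrt\tau)$. The bounds on $\kappa$ in Lemma \ref{lem:omega} yield (i) and (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
Let $a>0$ satisfy $a^3\geq\epsilon$. It suffices to show $\dist_\mu(\succeq)\leq\kappa^C\sqrt a$, and we may assume $2a\leq\kappa^{-b}$. There is an $\alpha\in[a,2a]$ at which the conditional violation rate is at most $\epsilon/a\leq\alpha^2$. Fix it. Lemmata \ref{lem:average}--\ref{lem:first} apply with $\rho=\mu$. Let $\sigma$ be the law of $p'$ and $h(x):=\int s(x,z)\,d\sigma(z)$. As $\succeq$ is a weak order, $x\succeq y$ implies $h(x)\geq h(y)$.

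Suppose that some set $A=\{h>t\}$ has $\sigma$-measure in $[\frac1{50},\frac{49}{50}]$. Since $p'\notin A$ and $q'\in A$ imply $q'\succ p'$, Lemma \ref{lem:first} applies. For $v:=w/|w|$, inequality \eqref{eq:first} gives
\[
\E\big[\one_{\{p\succeq q\}}\max\{v\cdot(q-p),0\}\big]\leq K\alpha.
\]
By Markov's inequality, $\Pr(p\succeq q,\ v\cdot(q-p)>\sqrt\alpha)\leq K\sqrt\alpha$. By the density bound, $\Pr(|v\cdot(q-p)|\leq\sqrt\alpha)\leq K\sqrt\alpha$. Hence $\dist_\mu(\succeq)\leq K\sqrt\alpha$.

Otherwise $h$ has a level set of $\sigma$-measure at least $\frac{24}{25}$. If $x\succ y$ and both lie in it, then $D(x,y)=0$. By \eqref{eq:ball} with $t=0$, such pairs form a null set. So there is an indifference class $B$ with $\sigma(B)\geq\frac{24}{25}$. By Lemma \ref{lem:average}(a), $T\one_B\geq\frac34$ outside a set of $\mu$-measure $K\alpha^2$. If $x,y$ both lie outside that set, then $x'\sim y'$ with probability at least $\frac12$. Therefore $\Pr(p\not\sim q)\leq K\alpha^2+2\alpha^2$, and a constant utility index gives the required bound.
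\end{proof}

\end{document}
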